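# Pretraining Overlap Sets a Sharp Limit on Preventing Negative Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees against negative transfer, including those for residual feature integration (REFINE), treat the frozen representation as independent of the target sample. A user without access to the pretraining corpus cannot verify this. We ask what can be guaranteed when an unidentified fraction $\epsilon$ of the $n$ target examples was seen in pretraining. REFINE can then incur excess risk of order $\epsilon$, and no use of the labeled data repairs this for binary labels. However, $N$ fresh *unlabeled* inputs reduce the price to $\min\{\epsilon,\ \epsilon^2+\log n/N\}$. A simple selection rule attains this price for any base learners, without knowing $\epsilon$, and retains the benefit of uncontaminated features. We prove a matching lower bound for every procedure that gains from transfer. We also determine the price, up to logarithms, for Gaussian noise and for smooth targets and features. These results give the exact overlap exponents at which negative transfer becomes unavoidable.

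## 1 Introduction

Transfer learning increasingly starts from a frozen model whose training data are unavailable. Its main hazard is negative transfer, in which using the model is worse than training from scratch. Xu, Nakada, Zhang and Li [1] address this by fitting $v^\top f_{\rm rep}(x)+u\,h(x)$, where $f_{\rm rep}$ is a frozen representation with $p$ coordinates and $h$ is a trainable encoder. Suppose the target is within $\beta$-Hölder distance $\gamma$ of a linear probe. Their method, REFINE, then has excess risk

$$\tilde O\big(\gamma^{2d/(2\beta+d)}\,n^{-2\beta/(2\beta+d)}+p/n\big).\tag{1}$$

The bound treats $f_{\rm rep}$ as fixed. Yet large corpora often contain the datasets on which models are later adapted [6]. A model that has memorized target labels looks informative even when it is useless. A validation split does not expose it, since the validation labels may have been memorized too.

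We therefore ask: **how much of the target sample can the frozen model have seen before negative transfer becomes unavoidable?** Discarding the model is always safe, so the question concerns procedures that benefit from a good representation. We call the risk that overlap adds to the scratch risk its *price*.

We make three contributions. First, we show that overlap breaks the guarantee of REFINE. Second, we give a selection rule that uses fresh unlabeled inputs to reduce the price from $\epsilon$ to $\epsilon^2$. Third, we prove matching lower bounds. Up to logarithmic factors, the results are as follows.

| Procedure and setting | Price of overlap |
|---|---|
| REFINE | at least $\epsilon$ |
| Optimal, binary labels | $\min\{\epsilon,\ \epsilon^2+1/N\}$ |
| Optimal, Gaussian noise of known variance | $\min\{\epsilon,\ \epsilon^2+1/N,\ n^{-1/2}\}$ |
| Optimal, Gaussian noise, uniform design, $s$-smooth targets | $\min\{\epsilon^2,\ (\epsilon/n)^{\frac{2s}{2s+d}},\ n^{-\frac{4s}{4s+d}},\ n^{-1/2}\}$ |

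For example, let the scratch rate be $n^{-2/3}$. REFINE can fail once more than about $n^{1/3}$ target examples have been seen. With $n^{2/3}$ fresh unlabeled inputs, our rule tolerates $n^{2/3}$ seen examples. No procedure tolerates polynomially more, however many unlabeled inputs it has.

## 2 Related Work

**Negative transfer mitigation.** Since [1], minimax and no-harm guarantees have been obtained for correcting black-box predictors [2, 3], for tabular foundation models [4], and for flow matching [5]. These works take the pretrained model to be fixed, or require validation data that were excluded from pretraining. They cover the case $\epsilon=0$. To our knowledge, minimax limits for $\epsilon>0$ have not been studied.

**Contamination and data reuse.** Research on benchmark contamination measures its effect [6, 7], detects it from the ordering of examples [8], or corrects it by intervening in training [9]. Adaptive data analysis controls the bias of data reuse by limiting the information that leaks [10, 11]. Our learner has no control over pretraining. Our lower bounds borrow the mixture-matching idea of robust statistics [12, 13]. Here, however, all observations are genuine, and only the representation depends on them improperly.

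**Unlabeled data, testing, and confidence sets.** Using disagreement on unlabeled inputs for model selection goes back at least to [14, 15], and correcting a labeled average by an unlabeled one underlies prediction-powered inference [16]. Our addition is a correction that makes each labeled example's contribution one-sided. The rates $n^{-1/2}$ and $n^{-4s/(4s+d)}$, and the quadratic statistics that attain them, come from nonparametric testing and honest confidence sets [17, 18, 19]. We show that they also limit the harm of overlap. Our change of measure follows the superefficiency argument of [20].

## 3 Problem Formulation and Algorithm

We observe i.i.d. pairs $(X_i,Y_i)_{i\in[n]}$ from a target law $P$, and $N\ge0$ further independent inputs $U_1,\dots,U_N\sim P_X$. The design $P_X$ has an unknown density on $[0,1]^d$ with values in $[1/2,2]$. The regression function $f^*(x)=\mathbb E[Y\mid X=x]$ takes values in $[-1,1]$. We consider two models:

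- **(G)** $Y=f^*(X)+\xi$, with independent $\xi\sim N(0,1)$;
- **(B)** $Y\in\{-1,1\}$.

The excess squared-loss risk of $g$ is $\|g-f^*\|^2$, where $\|\cdot\|$ is the $L_2(P_X)$ norm.

Each index belongs to a *seen set* $S\subseteq[n]$ independently with probability $\epsilon$. A *pretraining algorithm* $\mathcal A$ produces

$$f_{\rm rep}=\mathcal A\big((X_i,Y_i)_{i\in S},\zeta\big),$$

a map from $[0,1]^d$ to the unit ball of $\mathbb R^p$. Here $\zeta$ represents the rest of the corpus and any randomization, and its law may depend on $P$. The set $S$, the variable $\zeta$, the labeled sample and the unlabeled inputs are mutually independent. A *procedure* sees both samples and $f_{\rm rep}$, but not $S$.

Write $L=\log n$, with $L/0=\infty$. Let $C_1$ be a sufficiently large universal constant.

> **Algorithm 1. Selection under pretraining overlap.**
>
> **Input:** the two samples, $f_{\rm rep}$, a scratch learner, and a transfer learner such as REFINE.
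>
> **Training phase:**
>
> (a) On the first $\lfloor n/2\rfloor$ pairs, fit $g_0$ without $f_{\rm rep}$ and $g_1$ with it. Clip both to $[-1,1]$.
>
> (b) Set $\Delta=g_1-g_0$ and $D^2=\int\Delta^2dx$.
>
> (c) Set $r(x,y)=\operatorname{sign}(y-g_0(x))$ in (G), and $r(x,y)=(y-g_0(x))/2$ in (B). Set $M=|\Delta|-\Delta r$.
>
> **Selection phase:** Let $P_I$ average over the remaining labeled indices $I$, and $P_N$ over the unlabeled inputs. Return $\hat g=g_0$ if one of the following vetoes fires, and $\hat g=g_1$ otherwise.
>
> (V1) $P_I[\Delta r]<D^2/10$.
>
> (V2) $D^2\ge C_1L/N$ and $P_N|\Delta|-P_IM<D^2/10$.
>
> (V3) In model (G) only: $D^2\ge C_1\sqrt{L/n}$ and $P_I(Y-g_0)^2-1<D^2/10$.

Veto (V1) is ordinary validation. Veto (V3) asks whether $g_0$ leaves room for an improvement of the proposed size. The new ingredient is (V2).

## 4 Theoretical Analysis

The statistics in (V1) and (V2) estimate the same quantity, which has order $\|\Delta\|^2$ when $g_1$ is much better than $g_0$. In (V1), each memorized example can earn a credit of order one, so overlap can fake an improvement of order $\epsilon$. In (V2), all credit comes from the fresh inputs, and labeled examples contribute only the debit $M\ge0$. Memorizing an example can at best cancel its debit, whose mean is $O(\|\Delta\|)$. A false acceptance therefore requires $\|\Delta\|^2\lesssim\epsilon\|\Delta\|$, that is, $\|\Delta\|^2\lesssim\epsilon^2$.

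**Formal setup.** Let $\|\cdot\|_{\mathcal C^s}$ be the Hölder norm with derivatives up to order $\lceil s\rceil-1$, and let $\mathcal C^s_{\rm u}$ be its unit ball. Put $e_j=\|g_j-f^*\|^2$ for $j=0,1$, and define

$$\pi_{\rm B}=\min\Big\{\epsilon,\ \epsilon^2+\frac LN\Big\},\qquad \pi_{\rm G}=\min\Big\{\pi_{\rm B},\ \sqrt{\frac Ln}\Big\}.$$

A procedure is *$b$-effective* if its expected excess risk is at most $n^{-b}$, for every admissible design, whenever $p=1$, $f_{\rm rep}$ is deterministic and $f^*=f_{\rm rep}$. This asks only that it benefit from a perfect, uncontaminated feature.

We begin with REFINE itself, absorbing the coefficient $u$ into the encoder class.

**Proposition 4.1 (REFINE under overlap).** *Let $\mathcal H\ni0$ be a class of functions with values in $[-1,1]$ that has a sup-norm $1/n$-net of size at most $e^H$. Let $\hat g$ minimize the empirical squared loss over $\{vf_{\rm rep}+h:|v|\le1,\ h\in\mathcal H\}$, with $p=1$. In either model, take $f^*=0$ and the uniform design. If $\epsilon\ge C(H+1)/n$, then some pretraining algorithm gives $\mathbb E\|\hat g-f^*\|^2\ge c\epsilon$. The constants $C,c>0$ are universal.*

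The proof of (1) in [1] uses the entropy bound $H=\tilde O(n^{d/(2\beta+d)})$. For such an encoder, the guarantee fails as soon as $\epsilon$ polynomially exceeds the scratch rate.

**Theorem 4.2 (Risk of Algorithm 1).** *Let $\pi$ be $\pi_{\rm G}$ or $\pi_{\rm B}$ according to the model. There is a universal $C$ such that, for all $n\ge2$, $N$ and $\epsilon$, all targets, all base learners and all pretraining algorithms,*

$$\mathbb E\|\hat g-f^*\|^2\le C\Big(\min\big\{\mathbb Ee_0+\pi,\ \ \mathbb Ee_1+\epsilon\big\}+\frac Ln\Big).\tag{2}$$

The algorithm does not use $\epsilon$. For a deterministic representation we may take $\epsilon=0$, so (2) preserves any guarantee of the transfer learner, including (1).

**Theorem 4.3 (Lower bound for all procedures).** *Let $\underline\pi=\pi_{\rm B}$ in (B), and $\underline\pi=\min\{\pi_{\rm B}/L,\sqrt{L/n}\}$ in (G). For $0<b'<b$ there are $c,n_0>0$, depending only on $b,b'$, with the following property. If $n\ge n_0$ and $\underline\pi\ge n^{-b'}$, then every $b$-effective procedure satisfies*

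$$\mathbb E\|\hat g-f^*\|^2\ge c\,\underline\pi$$

*for $f^*=0$, the uniform design, and some pretraining algorithm with $p=1$. The procedure may be randomized and may know $\epsilon$.*

The two theorems match up to constants in (B), and up to one factor of $\log n$ in (G).

**Proof sketch of Theorem 4.3.** We compare two experiments. In the first, the feature is a random rough function and equals the target. In the second, the target is zero, and pretraining uses the seen labels to imitate the posterior law of that function. A dense feature can be imitated up to amplitude $\epsilon$, which gives the term $\epsilon^2$. A sparse feature can be imitated on a set of measure $\epsilon$, provided that set has elevated design density in the first experiment. Fresh inputs reveal the elevation when the measure exceeds $L/N$. Appendix A gives the full proofs of all results.

In the dense binary construction, pretraining simply memorizes the seen labels, guesses at random elsewhere, and scales its output by $\epsilon$. The two experiments are then arbitrarily close in total variation, so no audit of the feature and the data can separate them.

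The second branch of (2) pays $\epsilon$ where the first may pay only $\epsilon^2$. This asymmetry is necessary.

**Proposition 4.4 (Only one branch can be improved).** *Consider (B) with the uniform design and any $n,N,\epsilon$. Every procedure has expected excess risk at least $\epsilon/16$ on some instance in which either $f^*=0$, or $\|f_{\rm rep}-f^*\|^2\le1/n$ almost surely.*

The preceding lower bounds use rough features, which Theorem 4.1 of [1] permits. We next determine how much smoothness helps. For $s>0$, define

$$\pi_s=\min\Big\{\epsilon^2,\ \ (\epsilon/n)^{\frac{2s}{2s+d}},\ \ n^{-\frac{4s}{4s+d}},\ \ n^{-1/2}\Big\}.$$

**Theorem 4.5 (Smooth targets and features).** *Consider (G) with the design known to be uniform. Fix $s,R>0$ and $0<b'<b$, and let $n$ be sufficiently large. Constants may depend on these parameters and on $d$.*

*(a) An extension of Algorithm 1, which uses $s$ and $R$ but not $\epsilon$, satisfies (2) with $\pi=L\pi_s$ for every pretraining algorithm, whenever $\|f^*\|_{\mathcal C^s}\le R$.*

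*(b) Suppose a procedure has expected excess risk at most $n^{-b}$ whenever $f^*=f_{\rm rep}\in\mathcal C^s_{\rm u}$ is deterministic. If $\pi_s\ge n^{-b'}$, then for $f^*=0$ some pretraining algorithm with outputs in $\mathcal C^s_{\rm u}$ gives it expected excess risk at least $c\pi_s/L^2$.*

We can now answer the opening question. Let $w=2\beta/(2\beta+d)$, so that $n^{-w}$ is the scratch rate. Say that *safe transfer is possible* if, for large $n$, one procedure has both of these properties:

- it is $b$-effective for some fixed $b>w$;
- its expected excess risk is $\tilde O(n^{-w})$, uniformly over $f^*\in\mathcal C^\beta_{\rm u}$, designs and pretraining algorithms.

**Corollary 4.6 (Thresholds for safe transfer).** *Let $\epsilon=n^{-\kappa}$ and $N=\lfloor n^\upsilon\rfloor$, with $\kappa,\upsilon\ge0$.*

1. *In (B), safe transfer is possible if and only if $\kappa\ge w$ or $\min\{2\kappa,\upsilon\}\ge w$.*
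2. *In (G), it is possible if and only if one of these conditions holds or $\beta\le d/2$.*
3. *In (G) with the uniform design, suppose effectiveness is required only on $\mathcal C^s_{\rm u}$, with $s<\beta$. It is then possible if and only if $2\kappa\ge w$, or $(1+\kappa)\frac{2s}{2s+d}\ge w$, or $\beta\le\max\{2s,d/2\}$.*

In the third setting, a model that has seen the *entire* target sample can be used safely exactly when $\beta\le\max\{2s,d/2\}$.

**Scope.** The results are theoretical, and we report no experiments. They are worst-case over pretraining algorithms and assume that $S$ is independent of the data. The logarithmic gaps in model (G) remain open.

## References

[1] Y. Xu, R. Nakada, L. Zhang, L. Li. Residual feature integration is sufficient to prevent negative transfer. ICLR, 2026. arXiv:2505.11771.

[2] S. Li, L. Zhang. Personalizing black-box models for nonparametric regression with minimax optimality. arXiv:2601.01432, 2026.

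[3] Y. Zhou. Black-box assisted regression: Phase transitions and minimax optimality. arXiv:2606.25743, 2026.

[4] Y. Lin, S. Li. Context-constrained transfer learning for tabular foundation models via data distillation. arXiv:2607.04809, 2026.

[5] Y. Huang, J. Huang. Knowledge transfer for conditional flow matching: Frozen estimation and adaptation. arXiv:2611.15150, 2026.

[6] I. Magar, R. Schwartz. Data contamination: From memorization to exploitation. ACL, 2022.

[7] R. Schaeffer et al. Quantifying the effect of test set contamination on generative evaluations. arXiv:2601.04301, 2026.

[8] Y. Oren, N. Meister, N. Chatterji, F. Ladhak, T. Hashimoto. Proving test set contamination in black-box language models. ICLR, 2024.

[9] J. T.-Z. Wei, J. Li, A. Godbole, R. Jia. Correcting test set contamination by spiking the training data. arXiv:2605.24818, 2026.

[10] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. The reusable holdout: Preserving validity in adaptive data analysis. *Science*, 2015.

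[11] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[12] P. J. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.*, 1965.

[13] M. Chen, C. Gao, Z. Ren. A general decision theory for Huber's ε-contamination model. *Electron. J. Stat.*, 2016.

[14] D. Schuurmans. A new metric-based approach to model selection. AAAI, 1997.

[15] O. Madani, D. Pennock, G. Flake. Co-validation: Using model disagreement on unlabeled data to validate classification algorithms. NIPS, 2004.

[16] A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. *Science*, 2023.

[17] Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[18] K.-C. Li. Honest confidence regions for nonparametric regression. *Ann. Statist.*, 1989.

[19] J. Robins, A. van der Vaart. Adaptive nonparametric confidence sets. *Ann. Statist.*, 2006.

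[20] L. Brown, M. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 1996.

[21] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

# Appendices

Appendix A proves the results of Section 4, using the auxiliary lemmas in Appendix B.

## A Proofs of Main Results

**Additional notation.** We write $Ph$ for the mean of $h$ under $P$ with $h$ held fixed, and $\langle\cdot,\cdot\rangle$ for the $L_2(P_X)$ inner product. Unnumbered constants may change between lines.

### A.1 Upper bound

*Proof of Theorem 4.2.* Let $\delta=\|\Delta\|$, so that $\delta^2/2\le D^2\le2\delta^2$. In both models $|r|\le1$, and the conditional mean of $r$ given $X$ is $\psi:=\Psi(f^*-g_0)$. Here $\Psi(t)=2\Phi(t)-1$ in (G), with $\Phi$ the normal distribution function, and $\Psi(t)=t/2$ in (B).

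The function $\Psi$ is odd and 1-Lipschitz. It satisfies $t\Psi(t)\ge\frac25t^2$ on $[-2,2]$, by concavity on $[0,2]$ and $\Psi(2)\ge4/5$. Put

$$\Gamma=\langle\Delta,\psi\rangle=P[\Delta r]=P|\Delta|-PM.$$

Since $\|\psi\|\le\sqrt{e_0}$ and $\|\psi-\Psi(\Delta)\|\le\sqrt{e_1}$,

$$\tfrac25\delta^2-\delta\sqrt{e_1}\le\Gamma\le\delta\sqrt{e_0}.\tag{S.1}$$

**Part 1: Concentration.** Let $\hat\epsilon=|S\cap I|/|I|$ and $z_m=\delta\sqrt{L/m}+L/m$. If $N=0$, omit every statement about (V2).

Condition on the training half, the learners' randomness, $S$, $\zeta$ and the seen pairs. Then $g_0$ and $g_1$ are fixed, while the pairs indexed by $I\setminus S$ and the unlabeled inputs retain their i.i.d. laws. We have $|\Delta r|\le|\Delta|\le2$ and $0\le M\le2|\Delta|$. By Bernstein's inequality, with probability $1-O(1/n)$,

$$\Big|\frac1{|I|}\sum_{i\in I\setminus S}h(X_i,Y_i)-(1-\hat\epsilon)Ph\Big|\le Cz_n\qquad\text{for }h\in\{\Delta r,M\},\tag{S.2}$$

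and $\big|P_N|\Delta|-P|\Delta|\big|\le Cz_N$. The binomial tail bound gives $\hat\epsilon\le2\epsilon+CL/n$ with the same probability.

The seen pairs contribute at most $2\hat\epsilon$ in absolute value to $P_I[\Delta r]$, and between $0$ and $4\hat\epsilon$ to $P_IM$. Also $0\le PM\le2\delta$. Writing $\hat\Gamma=P_N|\Delta|-P_IM$, we obtain

$$|P_I[\Delta r]-\Gamma|\le4\hat\epsilon+Cz_n,\tag{S.3}$$

$$-4\hat\epsilon-C(z_n+z_N)\ \le\ \hat\Gamma-\Gamma\ \le\ 2\hat\epsilon\delta+C(z_n+z_N).\tag{S.4}$$

In (G), condition instead on $g_0$ alone, which is independent of the entire validation half. Bernstein's inequality for sub-exponential variables gives, with probability $1-O(1/n)$,

$$|P_I(Y-g_0)^2-1-e_0|\le C\sqrt{L/n}.\tag{S.5}$$

The loss is at most 4, so the exceptional events contribute $O(1/n)$ to its expectation. We work outside them.

**Part 2: Comparison with $g_0$.** If $\hat g=g_0$, the loss is $e_0$. Otherwise it is at most $2e_0+2\delta^2$, and no veto fired. Use $D^2/10\ge\delta^2/20$ and (S.1).

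- By (V1) and (S.3), $\delta^2/20\le\delta\sqrt{e_0}+4\hat\epsilon+Cz_n$. Hence $\delta^2\lesssim e_0+\epsilon+L/n$.
- By (V2) and (S.4), either $\delta^2\le2C_1L/N$, or $\delta^2/20\le\delta\sqrt{e_0}+2\hat\epsilon\delta+C(z_n+z_N)$. Hence $\delta^2\lesssim e_0+\epsilon^2+L/N+L/n$.
- In (G), (V3) and (S.5) give $\delta^2\lesssim e_0+\sqrt{L/n}$.

The loss is therefore $O(e_0+\pi+L/n)$.

**Part 3: Comparison with $g_1$.** Fix a large $C_2\ge400$. If $\delta^2\le C_2(e_1+\epsilon+L/n)$, either output has loss at most $2e_1+2\delta^2\lesssim e_1+\epsilon+L/n$.

Otherwise $\sqrt{e_1}\le\delta/20$, and so

$$\Gamma\ge0.35\,\delta^2,\qquad 0.95\,\delta\le\sqrt{e_0}\le1.05\,\delta.\tag{S.6}$$

For large $C_2$ we also have $4\hat\epsilon+Cz_n\le0.05\delta^2$. For large $C_1$, the first condition of (V2) implies $Cz_N\le0.05\delta^2$, and the first condition of (V3) implies $C\sqrt{L/n}\le0.05\delta^2$. By (S.3)–(S.6), every statistic that is tested is at least $0.25\delta^2>D^2/10$. Thus no veto fires and the loss is $e_1$.

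Taking expectations in Parts 2 and 3 proves (2). ∎

### A.2 Lower bounds with rough features

**Construction.** Fix $\mu\in(0,1]$. Let $\chi$ be the 1-periodic function equal to $1$ on $[0,\mu/2)$, to $-1$ on $[\mu/2,\mu)$, and to $0$ on $[\mu,1)$. Let $\lambda$ be the law of $\chi$ at a uniform point.

Cut the cube into $K$ equal slabs along its first coordinate. For $\theta\in[0,1)^K$, set

$$Z_\theta(x)=\chi(Kx_1+\theta_j)\quad\text{for $x$ in slab $j$},\qquad Z_i=Z_\theta(X_i).$$

Then $Z_\theta(x)$ has law $\lambda$ if either $x$ or $\theta$ is uniform and the other is fixed. In particular, $\int Z_\theta^2dx=\mu$. Under the uniform design, the $n+N$ inputs lie in distinct slabs except with probability at most $(n+N)^2/K$. We always take $K$ large enough to make this negligible.

Let $q(z,y)\ge0$ satisfy $\sum_z\lambda(z)q(z,y)=1$ for every $y$. The pretraining rule $\mathcal A_q$ draws the $\theta_j$ independently. If slab $j$ contains exactly one seen pair $(X_i,Y_i)$, it draws $\theta_j$ from the density $t\mapsto q(\chi(KX_{i1}+t),Y_i)$. Otherwise it draws $\theta_j$ uniformly.

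Our reference law makes $\theta$ and all inputs uniform, gives the labels their law under $f^*=0$, and makes all these variables independent. Now run $\mathcal A_q$ with $f^*=0$ and the uniform design, and average over $S$. On the event of distinct slabs, the joint law of $\theta$ and the data has density

$$\prod_{i=1}^n\big(1-\epsilon+\epsilon\,q(Z_i,Y_i)\big)\tag{S.7}$$

with respect to the reference law.

*Proof of Theorem 4.3.* Put $\eta=(b-b')/4$ and $t_n=2\sqrt L$. For an amplitude $a\in(0,1]$, let $f_{\rm rep}=aZ_\theta$ and $\delta^2=\mu a^2$.

**Part 1: Two experiments.** Under $\mathbb P_1$, draw $\theta$ uniformly, set $f^*=aZ_\theta$, and use the design density $\nu(Z_\theta(x))$, where

$$\nu(z)=\frac{1+|z|}{1+\mu}\in[1/2,2].$$

Let $\ell_t(y)=1+ty$ in (B), and $\ell_t(y)=e^{ty-t^2/2}$ in (G). Define

$$\alpha(z,y)=\nu(z)\ell_{az}(y),\qquad\bar\alpha(y)=\sum_z\lambda(z)\alpha(z,y),\qquad\varrho=\alpha/\bar\alpha.$$

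The density of $\mathbb P_1$ is $\prod_i\alpha(Z_i,Y_i)\prod_l\nu(Z_\theta(U_l))$. Suppose that the following conditions hold:

- (i) $\varrho(z,y)\ge1-\epsilon$ for $z$ in the support of $\lambda$ and all labels $y$ with $|y|\le t_n$;
- (ii) $\mu=1$ or $\mu N\le\eta L$;
- (iii) in model (G), $8n\delta^4\le\eta L$.

Set $q=(\varrho-1+\epsilon)/\epsilon$ for $|y|\le t_n$, and $q=1$ otherwise. This is admissible by (i). Let $\mathbb P_0$ be the experiment with $f^*=0$, the uniform design and the rule $\mathcal A_q$.

With $\mathbb P_0$-probability $1-o(1)$, the slabs are distinct and all $|Y_i|\le t_n$. On that event, (S.7) equals $\prod_i\varrho(Z_i,Y_i)$. The density of $\mathbb P_1$ is then $\Lambda$ times that of $\mathbb P_0$, where

$$\Lambda=\prod_{i=1}^n\bar\alpha(Y_i)\ \prod_{l=1}^N\nu(Z_\theta(U_l)).$$

**Part 2: Bounding the likelihood ratio.** The second product equals 1 if $\mu=1$, and is always at least $e^{-\mu N}$. By (ii), it is at least $n^{-\eta}$.

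In (B), $\bar\alpha\equiv1$. In (G), with $\mu'=2\mu/(1+\mu)$,

$$\bar\alpha(y)=1-\mu'+\mu'e^{-a^2/2}\cosh(ay)\ge1/2.$$

For $Y\sim N(0,1)$, the variable $\bar\alpha(Y)$ has mean 1 and variance $\mu'^2(\cosh(a^2)-1)\le4\delta^4$. The identity $1/x=2-x+(x-1)^2/x$ gives $\mathbb E[1/\bar\alpha(Y)]\le1+8\delta^4$. By (iii) and Markov's inequality, the first product is at least $n^{-\eta}/8$ with probability at least $7/8$.

Lemma B.1 therefore applies with $\Lambda_0=n^{-2\eta}/8$ whenever $\delta^2\gtrsim n^{-b'}$ and $n$ is large. It shows that the expected excess risk under $\mathbb P_0$ is at least $\delta^2/8$.

**Part 3: Choosing the parameters.** The *dense* choice is $\mu=1$. The *sparse* choice is $\mu=\min\{\epsilon/3,\eta L/N\}$. Both satisfy (ii). Condition (i) holds in each of the following cases.

- (B), dense, $a=\epsilon$. Here $\varrho=1+\epsilon zy$.
- (B), sparse, $a=1/2$. Here $\varrho\ge1/(1+\mu)$.
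- (G), dense, $a\le\epsilon/t_n$. Here $\varrho=1+z\tanh(ay)$.
- (G), sparse, $a\le1/(4t_n)$. For $|y|\le t_n$ we have $\ell_{\pm a}(y)\in[1/2,2]$. Hence $(1+\mu)\alpha\ge1$ and $(1+\mu)\bar\alpha\le1+3\mu$, so $\varrho\ge1-3\mu$.

In (G), take the largest listed $a$ that satisfies (iii). Since

$$\max\big\{\epsilon^2,\ \min(\epsilon,L/N)\big\}\ge\pi_{\rm B}/2,$$

one of the two choices has $\delta^2\gtrsim\underline\pi\ge n^{-b'}$. ∎

*Proof of Proposition 4.4.* Assume $\epsilon>0$. Take $\mu=\epsilon$ and $f_{\rm rep}=Z_\theta$. Both

$$q_1(z,y)=|z|/\epsilon\qquad\text{and}\qquad q_0(z,y)=\big(|z|+(1-\epsilon)zy\big)/\epsilon$$

are admissible. Experiment 0 has $f^*=0$ and uses $\mathcal A_{q_0}$.

Experiment 1 has $f^*=Z_{\theta'}$ with $\theta'$ uniform. Its pretraining rule keeps $\theta_j=\theta'_j$, except that it redraws $\theta_j$ using $q_1$ in each slab with exactly one seen pair. Thus $\|f_{\rm rep}-f^*\|^2\le4n/K\le1/n$ for large $K$.

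Integrate out $S$ and the discarded coordinates of $\theta'$. On distinct slabs, experiment 1 then has density

$$\prod_i\big((1-\epsilon)(1+Z_iY_i)+\epsilon q_1(Z_i,Y_i)\big).$$

This equals (S.7) with $q=q_0$. For large $K$, the two experiments are therefore within total variation $1/2$.

On the event $\|\hat g\|^2\le\epsilon/4$, the loss in experiment 1 is at least $\epsilon/4$. Off that event, the loss in experiment 0 is at least $\epsilon/4$. The two expected risks thus sum to at least $\epsilon/8$, and one of them is at least $\epsilon/16$. If it is experiment 1, fix a $\theta'$ whose risk is at least the average. ∎

*Proof of Proposition 4.1.* Take $\mu=\epsilon$, $f_{\rm rep}=Z_\theta$ and $q(z,y)=(2/\epsilon)\mathbf 1\{z=\operatorname{sign}y\}$. Let $P_n$ and $\|\cdot\|_n$ refer to the full labeled sample. For large $C$ and $K$, each of the following three events has probability at least $0.9$.

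First, given inputs in distinct slabs, the pairs $(Z_i,Y_i)$ are i.i.d. They satisfy $\mathbb EZ_iY_i=\epsilon\,\mathbb E|Y_i|\in[0.79\epsilon,\epsilon]$, and both $\mathbb EZ_i^2$ and $\mathbb EZ_i^2Y_i^2$ are at most $2\epsilon$. Chebyshev's inequality gives

$$\epsilon/2\le P_n[Z_\theta Y]\le2\epsilon,\qquad\|Z_\theta\|_n^2\le3\epsilon.$$

Second, put $t^2=2(H+4)/n$. A sub-Gaussian union bound over the net, together with $P_n|Y|\le2$, gives

$$|P_n[Yh]|\le t\|h\|_n+3/n\qquad\text{for all }h\in\mathcal H.$$

Third, $\sup_{h\in\mathcal H}|\langle h,Z_\theta\rangle|\le2/n$. To see this, fix a net element $h'$, which we may take bounded by 1. Then $\langle h',Z_\theta\rangle$ is a sum of $K$ terms bounded by $1/K$. Given the sample and $S$, all but at most $n$ of them are independent and centered. So $\mathbb E|\langle h',Z_\theta\rangle|\le K^{-1/2}+n/K$, and a union bound over the finite net applies.

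Work on all three events. The estimator $\hat g=\hat vZ_\theta+\hat h$ maximizes $J(g)=2P_n[Yg]-\|g\|_n^2$. Since $\|\hat h\|_n\le\|\hat g\|_n+\sqrt{3\epsilon}$,

$$\frac\epsilon{12}\le J(Z_\theta/6)\le J(\hat g)\le4|\hat v|\epsilon+t^2+2t\sqrt{3\epsilon}+\frac6n.$$

For large $C$, the last three terms total at most $\epsilon/24$, so $|\hat v|\ge1/96$. Finally,

$$\sqrt\epsilon\,\|\hat g\|\ge|\langle\hat g,Z_\theta\rangle|\ge\epsilon/96-2/n\ge\epsilon/200.\qquad∎$$

### A.3 Smooth targets and features

*Proof of Theorem 4.5(a).* Use the spaces $\mathcal V_k$ and projections $\Pi_k$ of Lemma B.2. Let $\mathbf p_k(x)$ be the vector of values of an orthonormal basis of $\mathcal V_k$. For a constant $R'$ depending on $R,s,d$, the target belongs to the closed convex set

$$\big\{f:\ |f|\le1,\ \ \|f-\Pi_kf\|\le R'k^{-s/d}\text{ for all }k\big\}.$$

Replace $g_0$ and $g_1$ by their $L_2$ projections onto this set. This does not increase $e_0$ or $e_1$, and it ensures $\|\Delta-\Pi_k\Delta\|\le2R'k^{-s/d}$. Since the design is uniform, $D=\delta$, and the learner can generate $N=n$ fresh inputs itself. Return $g_0$ if $\delta=0$.

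**Part 1: Two more vetoes.** Let $\hat k$ be the least $k$ with $2R'k^{-s/d}\le\delta/100$, and put $\Delta'=\Pi_{\hat k}\Delta$. Add the veto

(V4) $P_I[\Delta'r]<\delta^2/10$.

Since $\|\Delta'\|\le\delta$ and $\|\Delta'\|_\infty\le C$, the bound (S.2) also holds for $h=\Delta'r$.

Next, put $\tau^2=(L/n)^{4s/(4s+d)}$, and let $k_0$ be the least $k\ge(n/L)^{2d/(4s+d)}$. Then $k_0^{-2s/d}\le\tau^2$ and $\sqrt{k_0}L/n\lesssim\tau^2$. From $I$, form $\lceil8L\rceil$ pairs of disjoint blocks, each of size $m\asymp n/L$. Average $r\,\mathbf p_{k_0}$ over each block, take the inner product within each pair, and let $Q$ be the median of these products. Add the veto

(V5) $\delta^2\ge C_3\tau^2$ and $Q<\delta^2/100$,

where $C_3\ge(200R')^2$ is large.

Given $g_0$, the products are independent with mean $\bar Q=\|\Pi_{k_0}\psi\|^2\le e_0$. Because $|r|\le1$, the covariance matrix of $r\,\mathbf p_{k_0}$ is at most the identity. Each product therefore has variance at most $2\bar Q/m+Ck_0/m^2$. Chebyshev's inequality for each product, and Hoeffding's inequality for the median, give

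$$|Q-\bar Q|\le\bar Q/2+C\tau^2\tag{S.8}$$

with probability at least $1-1/n$.

**Part 2: Comparison with $g_1$.** It suffices to show that neither new veto fires in the second case of Part 3 of Appendix A.1, after enlarging $C_2$. By (S.6), every $k\ge\hat k$ satisfies

$$\langle\Pi_k\Delta,\psi\rangle\ge\Gamma-\frac\delta{100}\sqrt{e_0}\ge\frac{\delta^2}3.$$

Thus $P_I[\Delta'r]\ge\delta^2/3-C\hat\epsilon-Cz_n\ge\delta^2/10$, and (V4) does not fire.

If $\delta^2\ge C_3\tau^2$, then $k_0\ge\hat k$, so Cauchy–Schwarz gives $\bar Q\ge\delta^2/9$. By (S.8), $Q\ge\delta^2/18-C\tau^2\ge\delta^2/100$, and (V5) does not fire.

**Part 3: Comparison with $g_0$.** Suppose no veto fires. Part 2 of Appendix A.1 gives

$$\delta^2\lesssim e_0+\min\{\epsilon^2,\sqrt{L/n}\}+L/n.$$

From (V5) and (S.8) we get $\delta^2\lesssim e_0+\tau^2$.

For the remaining term, assume $\epsilon>0$ and choose a deterministic $k_*\asymp(n/\epsilon)^{d/(2s+d)}$. Define

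$$\Xi=\Big|\frac1{|I|}\sum_{i\in I}\mathbf 1\{i\in S\}\,r(X_i,Y_i)\,\mathbf p_{k_*}(X_i)\Big|_2.$$

Given $g_0$, the summands are i.i.d. Their mean has norm at most $\epsilon\sqrt{e_0}$, and their expected squared norm is at most $C\epsilon k_*$. Hence $\mathbb E\Xi^2\le\mathbb Ee_0+C\epsilon k_*/n$.

If $\hat k>k_*$, then $\delta<200R'k_*^{-s/d}$. Otherwise $\Delta'\in\mathcal V_{k_*}$, so the seen pairs contribute at most $\delta\,\Xi$ to $P_I[\Delta'r]$. Since (V4) did not fire,

$$\delta^2/10\le\delta\sqrt{e_0}+Cz_n+\delta\,\Xi.$$

In both cases $\delta^2\lesssim e_0+\Xi^2+k_*^{-2s/d}+L/n$. The right side has expectation $O\big(\mathbb Ee_0+(\epsilon/n)^{2s/(2s+d)}+L/n\big)$.

Each of the three bounds on $\delta^2$ also bounds the loss, up to a constant. Taking the expectation of each and then the minimum proves (a). ∎

*Proof of Theorem 4.5(b).* Partition the cube into $k$ congruent cubes, with $\pi_s^{-d/(2s)}\le k\le2^d\pi_s^{-d/(2s)}$. The definition of $\pi_s$ implies

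$$\pi_s\le\min\{\epsilon^2,\ \epsilon k/n,\ \sqrt k/n,\ n^{-1/2}\}.\tag{S.9}$$

Let $\varphi_j$ be the rescaling to cube $j$ of a fixed nonzero smooth bump $0\le\varphi\le1$ supported inside $(0,1)^d$. Put $t=\log(kn)\asymp L$ and $a^2=c_1\pi_s/t^2$. For $\omega\in\{\pm1\}^k$, let $f_{\rm rep}=a\sum_j\omega_j\varphi_j$. For small $c_1\le1$, these functions lie in $\mathcal C^s_{\rm u}$. They share the squared norm $\delta^2\asymp\pi_s/L^2$.

Under $\mathbb P_1$, let $\omega$ be uniform and $f^*=f_{\rm rep}$. Under $\mathbb P_0$, let $f^*=0$, and let pretraining draw independent signs $\omega_j$ with means $[\Theta_j]$. Here $[\cdot]$ denotes clipping to $[-1,1]$, and

$$\Theta_j=\frac a\epsilon\sum_{i\in S}\varphi_j(X_i)Y_i,\qquad T_j=\sum_{i=1}^n\varphi_j(X_i)Y_i.$$

Unlabeled inputs are independent and uniform in both experiments, so they do not affect the likelihood ratio.

**Part 1: Averaging over the seen set.** Write $\mathcal D$ for the labeled sample, so that $\mathbb E[\Theta_j\mid\mathcal D]=aT_j$. By (S.9),

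$$\mathbb E_0e^{\pm t\Theta_j}\le\Big(1+\frac\epsilon k\big(e^{t^2a^2/(2\epsilon^2)}-1\big)\Big)^n\le\exp\Big(\frac{nt^2a^2}{k\epsilon}\Big)\le e.$$

Consequently $\mathbb E_0(|\Theta_j|-1)_+\le2e/(kn)$. By Jensen's inequality, also $\mathbb P_0(a|T_j|\ge1)\le2e/(kn)$.

Distinct cubes involve disjoint indices. So, given $\mathcal D$, the signs are independent with means $\mathbb E([\Theta_j]\mid\mathcal D)$. Let $\mathbb P_0'$ replace these means by $[aT_j]$. Clipping is 1-Lipschitz and fixes $[-1,1]$, so each mean changes by at most $\mathbb E((|\Theta_j|-1)_+\mid\mathcal D)$. Summing over $j$ gives ${\rm TV}(\mathbb P_0,\mathbb P_0')\le e/n$.

**Part 2: Bounding the likelihood ratio.** Let $x_j=a\omega_jT_j$ and $\sigma_j^2=\sum_i\varphi_j(X_i)^2$. The event $\Omega_0=\{\max_ja|T_j|<1\}$ depends only on $\mathcal D$ and has $\mathbb P_0'$-probability $1-O(1/n)$. On $\Omega_0$, the inequality $\log(1+x)\le x-x^2/2+x^3/3$ gives

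$$\log\frac{d\mathbb P_1}{d\mathbb P_0'}=\sum_j\Big(x_j-\frac{a^2\sigma_j^2}2-\log(1+x_j)\Big)\ge\frac{a^2}2\sum_j(T_j^2-\sigma_j^2)-\frac13\sum_jx_j^3.$$

Each $\sigma_j^2$ is bounded by a ${\rm Binomial}(n,1/k)$ count. By (S.9),

$$A:=a^4\sum_j\mathbb E\sigma_j^4\le a^4(n+n^2/k)\le2/t^4\to0.$$

Under $\mathbb P_0'$, given the inputs, the $T_j$ are independent $N(0,\sigma_j^2)$. The first term of the lower bound therefore has mean zero and variance $A/2$.

On $\Omega_0$, given $\mathcal D$, the sum $\sum_jx_j^3$ has mean $\sum_ja^4T_j^4$ and variance at most this same quantity. That quantity has expectation $3A$.

Both terms thus tend to zero in probability. Lemma B.1 applies to $\mathbb P_0'$ and $\mathbb P_1$ with $\Lambda_0=1/2$. It follows that $\mathbb P_0(\|\hat g\|^2>\delta^2/4)\ge1/2-e/n$, which proves (b). ∎

### A.4 Thresholds

*Proof of Corollary 4.6.* Up to logarithms, the relevant price is $n^{-x}$. In the three cases, $x$ equals respectively

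$$\max\{\kappa,\min(2\kappa,\upsilon)\},\qquad\max\{\kappa,\min(2\kappa,\upsilon),\tfrac12\},\qquad\max\Big\{2\kappa,\tfrac{2s(1+\kappa)}{2s+d},\tfrac{4s}{4s+d},\tfrac12\Big\}.$$

The stated conditions are equivalent to $x\ge w$.

Suppose $x<w$, and choose $b'\in(x,w)$. Theorem 4.3 or Theorem 4.5(b) gives risk at least $cn^{-x}/L^2$ at $f^*=0$. This is not $\tilde O(n^{-w})$.

Suppose $x\ge w$. Let $g_0$ be clipped least squares on $\mathcal V_k$, with smoothness $\beta$ and $k\asymp n^{d/(2\beta+d)}$. Let $g_1$ be clipped least squares on the span of $f_{\rm rep}$. By Lemmas B.2 and B.3, $\mathbb Ee_0=\tilde O(n^{-w})$ on $\mathcal C^\beta_{\rm u}$, and $\mathbb Ee_1=O(L/n)$ for a perfect deterministic feature.

Now apply Theorem 4.2 or Theorem 4.5(a). In the latter case, take $R\ge1$ large enough that the $\mathcal C^s$ ball of radius $R$ contains $\mathcal C^\beta_{\rm u}$. The first branch of (2) gives risk $\tilde O(n^{-w})$. The second, with $\epsilon=0$, gives $b$-effectiveness for every $b\in(w,1)$. ∎

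## B Auxiliary Lemmas

**Lemma B.1 (Change of measure).** *Let $\mathbb P_0$ and $\mathbb P_1$ be joint laws of the data and a parameter that determines $f_{\rm rep}$, with $\int f_{\rm rep}^2dx=\delta^2$. Under $\mathbb P_1$, given the parameter, suppose that $f^*=f_{\rm rep}$, the design is admissible, and the procedure has expected excess risk at most $n^{-b}$. Suppose also that, on an event $\Omega$ with $\mathbb P_0(\Omega)\ge3/4$, the density of $\mathbb P_1$ is at least $\Lambda_0$ times that of $\mathbb P_0$. If $\delta^2\ge32n^{-b}/\Lambda_0$, then $\mathbb P_0(\int\hat g^2dx>\delta^2/4)\ge1/2$.*

*Proof.* Include the procedure's randomization in both laws, and let $F=\{\int\hat g^2dx\le\delta^2/4\}$. On $F$, the triangle inequality and the density bound give loss at least $\delta^2/8$ under $\mathbb P_1$. Hence $\mathbb P_1(F)\le8n^{-b}/\delta^2\le\Lambda_0/4$. Therefore $\mathbb P_0(F)\le\mathbb P_0(\Omega^c)+\mathbb P_1(F)/\Lambda_0\le1/2$. ∎

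**Lemma B.2 (Piecewise polynomials).** *For $k\in\{1,2^d,4^d,\dots\}$, let $\mathcal V_k$ consist of the piecewise polynomials of degree at most $\lceil s\rceil-1$ on $k$ congruent cubes. Let $\Pi_k$ be the orthogonal projection onto $\mathcal V_k$ in Lebesgue $L_2$. These spaces are nested, $\dim\mathcal V_k\le Ck$, and*

$$\|\Pi_kf\|_\infty\le C\|f\|_\infty,\qquad\|f-\Pi_kf\|_\infty\le C\|f\|_{\mathcal C^s}k^{-s/d},$$

*where $C$ depends only on $s$ and $d$.*

*Proof.* Nesting and the dimension bound are immediate. On each cube, $\Pi_k$ is a rescaling of one fixed projection with a bounded kernel, which gives the first inequality. Applying it to $f$ minus its piecewise Taylor polynomial gives the second. ∎

**Lemma B.3 (Theorem 11.3 of [21]).** *Suppose $|f^*|\le1$ and ${\rm Var}(Y\mid X)\le1$. Let $\hat g$ be the least-squares fit of $m$ i.i.d. pairs over a fixed finite-dimensional linear space $\mathcal V$, clipped to $[-1,1]$. Then, for a universal $C$,*

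$$\mathbb E\|\hat g-f^*\|^2\le C\,\frac{(1+\log m)\dim\mathcal V}m+8\inf_{g\in\mathcal V}\|g-f^*\|^2.$$
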